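# Minimum principle sufficiency of higher order

Claude

*Autonomous unpublished manuscript*

Ferris and Mangasarian showed that a feasible monotone linear complementarity problem is solved by every minimizer of the linearization of its gap at a solution precisely when it has a nondegenerate solution. We ask how many linearizations are needed otherwise, if each is taken at a convex combination of the starting point and the earlier minimizers. Near the solution set of a monotone problem we determine the worst-case number exactly. It is attained by plain averaging, it is NP-hard to compute, and it is at most one more than the number of degenerate indices. For an arbitrary matrix $M$ such that $M+M^{\mathrm T}$ has $p$ positive eigenvalues, $p+1$ linearizations turn any feasible point with positive gap into a vertex whose gap is at most $28(p+1)$ times as large. This gives exact termination from an explicit level set. The count $p+1$ is best possible, and the factor has the best possible order. For monotone problems, $O(p+1)$ linearizations halve the gap of any feasible point. If $M$ is also integer, an exact solution is reached after a number of linearizations that is polynomial in the size of $M$ and independent of the right-hand side.

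*Key words:* Minimum principle, linear complementarity, degeneracy, finite termination.

## 1. Introduction

The linear complementarity problem (LCP)

$$Mx+q\ge 0,\qquad x\ge 0,\qquad \langle x,Mx+q\rangle=0 \tag{1}$$

asks for a zero of the *gap* $f$ on the feasible region $S$, where

$$f(x):=\langle x,Mx+q\rangle,\qquad S:=\{x\mid Mx+q\ge0,\ x\ge0\}. \tag{2}$$

For positive semidefinite $M$ and nonempty $S$, Ferris and Mangasarian [7] proved a converse of the minimum principle. All minimizers over $S$ of the linearization of $f$ at a solution are themselves solutions if and only if (1) has a nondegenerate solution. They called this property minimum principle sufficiency (MPS), and deduced that a single linear program, set up near a solution, then solves (1) exactly.

Our question is what remains of this for degenerate problems: when one linearization is not sufficient, how many are? Take $M=I$ and $q=0$. The linearization at the solution $0$ is constant, so it may return the unit vector $e^1$. The linearization at any point between $0$ and $e^1$ may return $e^2$, and so on. Only the $(n+1)$st can be forced to return $0$. For a general convex quadratic program such a process need not stop at all, since no vertex of $[-1,1]$ minimizes $x^2$. We shall see that near a solution of an LCP it can always be made to stop, whether or not the problem is monotone, and that the example is the worst case.

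The one-step theory of [7] was extended to general weak sharp minima by Burke and Ferris [4], and to variational inequalities by Ferris and Pang [8] and Marcotte and Zhu [15]. Finite termination in that theory rests on sharpness or nondegeneracy. So does Garber's bound [11] on the number of Frank–Wolfe steps needed to reach an optimal vertex.

The work closest to ours is older. Frank and Wolfe [10] applied their method to the gap of the optimality conditions of a convex quadratic program. They used the nonnegativity in (4) below to show that some linearization eventually returns a complementary vertex, and Shiau [17] developed this approach for the LCP. We use the same nonnegativity. The count that follows from the $O(1/k)$ estimate of [10] depends on the numerical data, and the linear rates for later variants involve condition numbers (see [18]).

An LCP can also be finished by procedures that work on the matrix itself, such as the rounding of Kojima, Mizuno and Yoshise [14] or, under suitable assumptions, the Newton-type step of Fischer and Kanzow [9]. Our subject is what linearization alone can do. We count linear programs over $S$ and make no claim about arithmetic complexity.

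Section 2 treats arbitrary matrices, with linear programs that return vertices. Let $p$ be the number of positive eigenvalues of $M+M^{\mathrm T}$. Theorem 4 shows that near a solution with $d$ degenerate indices, $\min\{d,p\}+1$ linearizations suffice. The principal result of the section, Theorem 6, removes the unspecified neighborhood. From *any* feasible point with positive gap, $p+1$ linearizations produce a vertex whose gap is larger by a factor of at most $28(p+1)$. They therefore solve the problem whenever the initial gap is below $\gamma/(28(p+1))$, where $\gamma$ is the least positive gap of a vertex (Corollary 7). Examples 8 and 9 show that the count cannot be lowered and that the factor cannot be less than $p$.

Section 3 treats monotone problems. Its principal result, Theorem 11, characterizes the problems for which $m$ linearizations suffice near the solution set, whichever minimizers are returned. For $m=1$ this is the MPS property. Computing the least such $m$ is NP-hard (Corollary 12). Theorem 13 shows that $132(p+1)$ linearizations halve the gap of any feasible point. For integer $M$ this leads to a bound on the total number of linearizations that depends on neither $q$ nor the starting point (Corollary 15). Bounds of this type are known for quadratic programming algorithms in the style of Tardos [6, 12], which work on the data directly.

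Our notation is as follows. We have $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $H:=M+M^{\mathrm T}$, and $p$ is the number of positive eigenvalues of $H$. The solution set of (1) is $\bar S$, and $V$ is the set of vertices of $S$. The least positive value of $f$ on $V$ is $\gamma$, with $\gamma=\infty$ if there is none. An index $i$ is *degenerate* at $\bar x\in\bar S$ if $\bar x_i=(M\bar x+q)_i=0$, and a solution without such indices is *nondegenerate*. We write $e$ for a vector of ones and $\|\cdot\|$ for the Euclidean norm or the matrix norm that it induces.

## 2. General linear complementarity problems

In this section we assume only that $S\neq\emptyset$. We work with the polar form of the gap,

$$B(x,y):=\langle x,My+q\rangle+\langle y,Mx+q\rangle=\langle x,Hy\rangle+\langle q,x+y\rangle. \tag{3}$$

It is symmetric and affine in each argument, and $B(x,x)=2f(x)$. The two expressions in (3) give, respectively,

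$$B(x,y)\ge0\qquad\forall x,y\in S, \tag{4}$$

$$\langle y-x,H(z-x)\rangle=B(y,z)-B(x,y)-B(x,z)+2f(x). \tag{5}$$

Since $B(x,y)=\langle\nabla f(x),y\rangle+\langle q,x\rangle$, the linearized problem at $x$ can be written as

$$\mathrm{LP}(x):\qquad \min_{y\in S}B(x,y).$$

It is bounded below by (4), and $S$ contains no line. This gives the following known fact.

**Lemma 1** [7, Lemma 11]. *For each $x\in S$, $\mathrm{LP}(x)$ has a solution, and hence a vertex solution.* □

**Definition 2.** A *linearization method* starts from a point $x\in S$. At step $k=1,2,\dots$ it chooses a point of $\operatorname{conv}\{x,y^1,\dots,y^{k-1}\}$ and receives an *answer* $y^k$, which is a solution of the linearized problem at that point. The choice may depend on $M$, $q$ and the earlier answers in any way. The method has no control over which solution is returned. We speak of *vertex answers* if every $y^k$ lies in $V$.

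The Frank–Wolfe method and its away-step and fully corrective variants are of this kind. The methods that we construct choose at step $k$ a point

$$\frac{x+\sum_{j<k}\lambda_jy^j}{1+\sum_{j<k}\lambda_j}, \tag{6}$$

with *weights* $\lambda_j\ge0$ that may change from step to step. The answer then satisfies

$$B(x,y^k)+\sum_{j<k}\lambda_jB(y^j,y^k)\le B(x,z)+\sum_{j<k}\lambda_jB(y^j,z)\qquad\forall z\in S. \tag{7}$$

Every term on the left is nonnegative, so a small right-hand side makes all of them small. The choice $\lambda_j=1$ will be called *averaging*. It is the step rule of fictitious play [3].

Call $y,z\in S$ *complementary* if $B(y,z)=0$. The solutions of (1) are the points that are complementary to themselves.

**Lemma 3.** *Let $\bar x\in\bar S$ have $d$ degenerate indices. If $z^1,\dots,z^m\in S\setminus\bar S$ are complementary to each other and to $\bar x$, then $m\le\min\{d,p\}$.*

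**Proof.** For each $k$ choose an index $i_k$ at which both $z^k$ and $Mz^k+q$ are positive. Every feasible point $y$ complementary to $z^k$ has $y_{i_k}=(My+q)_{i_k}=0$. Hence the indices $i_k$ are distinct and are degenerate at $\bar x$, and so $m\le d$.

By (5), $\langle z^j-\bar x,H(z^k-\bar x)\rangle=B(z^j,z^k)$. These numbers form a diagonal matrix with positive diagonal. Thus $H$ is positive definite on a subspace of dimension $m$, and $m\le p$. □

Theorem 12 of [7] shows that one linearization suffices near a nondegenerate vertex solution. The next theorem covers every solution.

**Theorem 4.** *Let $\bar x\in\bar S$ have $d$ degenerate indices. For every $x\in S$ sufficiently close to $\bar x$, averaging with vertex answers obtains a solution of* (1) *within $\min\{d,p\}+1$ steps.*

**Proof.** Let $\eta>0$ be smaller than every positive value of $B$ on pairs from the finite set $V\cup\{\bar x\}$. Take $x$ so close to $\bar x$ that $|B(x,v)-B(\bar x,v)|<\eta/2$ for all $v$ in this set.

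Suppose that $y^1,\dots,y^{k-1}$ are complementary to $\bar x$. Then (7) with $z=\bar x$ gives

$$B(\bar x,y^k)+\sum_{j<k}B(y^j,y^k)<\eta/2+B(x,\bar x)<\eta .$$

So every term on the left is zero. By induction the answers are complementary to each other and to $\bar x$, and Lemma 3 applies. □

The neighborhood in Theorem 4 depends on the smallest positive value of $B$ on pairs of vertices, and on other features of the data. In a larger region we can only hope to make the answers nearly complementary. What matters then is the norm of the matrix formed by the numbers $B(y^j,y^k)$, $j\neq k$. Inequality (7) controls one weighted sum of each new column of this matrix, and we must choose the weights before we see the column.

The next lemma shows how to choose them. Its use of a resolvent as a potential is in the spirit of the barrier method of Batson, Spielman and Srivastava [2].

**Lemma 5.** *Let $\rho>0$, and let $E$ be a symmetric nonnegative matrix, possibly empty, such that $\rho I-E$ is positive definite. Put $\lambda:=(\rho I-E)^{-1}e$. Then $\|E\|<\rho$ and $\lambda\ge0$. Moreover, let $c\ge0$ satisfy $\langle\lambda,c\rangle\le\frac12$, and put*

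$$E':=\begin{bmatrix}E&c\\ c^{\mathrm T}&0\end{bmatrix}.$$

*Then $\rho I-E'$ is positive definite, and $\lambda':=(\rho I-E')^{-1}e$ satisfies $\langle e,\lambda'\rangle\le\langle e,\lambda\rangle+3/\rho$.*

**Proof.** By the Perron–Frobenius theorem, $\|E\|$ is the largest eigenvalue of $E$, so $\|E\|<\rho$. Hence

$$R:=(\rho I-E)^{-1}=\sum_{i\ge0}\rho^{-i-1}E^i$$

is a nonnegative matrix, and $1/\rho\le R_{jj}\le\lambda_j$ for each $j$. It follows that $R_{jj}\le\rho\lambda_j^2$. Since $R$ is positive definite,

$$R_{ij}\le\sqrt{R_{ii}R_{jj}}\le\rho\lambda_i\lambda_j .$$

With $t:=\langle\lambda,c\rangle\in[0,\frac12]$ we obtain $\langle c,Rc\rangle\le\rho t^2$. The Schur complement of $\rho I-E$ in $\rho I-E'$ is therefore

$$\rho-\langle c,Rc\rangle\ge\rho(1-t^2)>0,$$

which proves positive definiteness. The formula for the inverse of a bordered matrix now gives

$$\langle e,\lambda'\rangle-\langle e,\lambda\rangle=\frac{(1+t)^2}{\rho-\langle c,Rc\rangle}\le\frac{1+t}{\rho(1-t)}\le\frac3\rho .\qquad\square$$

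We come to the principal result of this section. It assumes neither monotonicity nor the existence of a solution.

**Theorem 6.** *Let $x\in S$, let $\varphi>0$ satisfy $f(x)\le\varphi$, and let $m\ge1$ be an integer. Let $E_k$ be the $k\times k$ matrix with zero diagonal and off-diagonal entries $B(y^i,y^j)/(8\varphi)$. At step $k=1,\dots,m$ use the point* (6) *with the weights*

$$\lambda=(6mI-E_{k-1})^{-1}e. \tag{8}$$

*These weights are well defined and nonnegative, and all but at most $p$ of the answers $y^1,\dots,y^m$ satisfy*

$$f(y^k)\le28m\varphi. \tag{9}$$

**Proof.** Put $\beta_j:=B(x,y^j)$. We show by induction that, for $k=0,\dots,m$,

$$6mI-E_k\text{ is positive definite},\qquad \langle e,(6mI-E_k)^{-1}e\rangle\le\frac k{2m},\qquad \beta_j\le4\varphi\quad(j\le k). \tag{10}$$

There is nothing to prove for $k=0$. Suppose that (10) holds for $k-1$. Then the weights (8) are nonnegative by Lemma 5, and their sum is at most $\frac12$. Inequality (7) with $z=x$ gives

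$$\beta_k+\sum_{j<k}\lambda_jB(y^j,y^k)\le2f(x)+\sum_{j<k}\lambda_j\beta_j\le4\varphi .$$

By (4) it follows that $\beta_k\le4\varphi$, and that the new column $c$ of $E_k$ satisfies $c\ge0$ and $\langle\lambda,c\rangle\le\frac12$. Lemma 5 with $\rho=6m$ yields (10) for $k$.

In particular, $\|E_m\|<6m$ and $\|\beta\|\le4\varphi\sqrt m$. Let $J$ be the set of indices $k$ for which (9) fails. Let $\xi\in\mathbb R^m$ be a unit vector supported on $J$, and put $h:=\sum_k\xi_k(y^k-x)$. By (5),

$$\begin{aligned}
\langle h,Hh\rangle&=2\sum_{k\in J}f(y^k)\xi_k^2+8\varphi\langle\xi,E_m\xi\rangle-2\langle\beta,\xi\rangle\langle e,\xi\rangle+2f(x)\langle e,\xi\rangle^2\\
&>56m\varphi-48m\varphi-8m\varphi=0 .
\end{aligned}$$

Thus the vectors $y^k-x$, $k\in J$, are linearly independent, and $H$ is positive definite on their span. Hence $|J|\le p$. □

**Corollary 7.** *Let $x\in S\setminus\bar S$, and run the method of Theorem* 6 *with $\varphi=f(x)$, $m=p+1$ and vertex answers. Then some answer has gap at most $28(p+1)f(x)$. If*

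$$f(x)<\frac{\gamma}{28(p+1)}, \tag{11}$$

*that answer solves* (1). □

The proof of Theorem 6 compares $y^k$ only with $x$. The linear programs therefore need not be solved to optimality: it is enough that each returns a vertex at least as good as $x$ for its own objective.

The next two examples show how little room is left in Corollary 7.

**Example 8.** Let $N\ge1$ and $\eta\ge0$. In the variables $(u,s)\in\mathbb R^N\times\mathbb R$ take

$$M=\begin{bmatrix}I&0\\-e^{\mathrm T}&N/4\end{bmatrix},\qquad q=\begin{bmatrix}\eta e\\1\end{bmatrix}.$$

Then

$$f(u,s)=\|u-\tfrac s2e\|^2+\eta\langle e,u\rangle+s,\qquad S=\{(u,s)\ge0\mid\langle e,u\rangle\le1+Ns/4\}.$$

The problem is monotone, with $p=N$. The vertices are the unique solution $0$ and the points $(e^i,0)$, and $\gamma=1+\eta$. The linear function $\langle\nabla f(u,s),\cdot\rangle$ has the value $0$ at the origin and the value $2u_i-s+\eta$ at $(e^i,0)$. We start from $x=(0,\varepsilon)$, whose gap $\varepsilon+N\varepsilon^2/4$ is as small as we please.

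First let $\eta=0$, so that the solution has $N$ degenerate indices. Suppose that $k\le N$ and that the earlier answers were $(e^1,0),\dots,(e^{k-1},0)$. Any point that a linearization method can choose at step $k$ has $u_k=0$, so $(e^k,0)$ is a valid answer. Hence no method can guarantee a solution in $N$ steps, and the counts in Theorem 4 and Corollary 7 are best possible.

These $N$ steps do not even reduce the gap by a fixed factor. In the convex hull of $x$ and the answers we have $s=\varepsilon(1-\langle e,u\rangle)$, and so

$$f(u,s)\ge\|u\|^2-2\varepsilon\langle e,u\rangle+\varepsilon\ge\varepsilon-N\varepsilon^2 .$$

Now let $0<\eta<\varepsilon$. The solution is nondegenerate, but it does not solve $\mathrm{LP}(x)$. Thus, even under MPS, the region in which one linearization suffices need not contain a level set such as (11), whatever constant replaces $28(p+1)$.

**Example 9.** In the same variables take

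$$M=\begin{bmatrix}I&0\\e^{\mathrm T}&0\end{bmatrix},\qquad q=\begin{bmatrix}0\\-1\end{bmatrix}.$$

Again $p=N$. We have $S=\{(u,s)\ge0\mid\langle e,u\rangle\ge1\}$ and $f(u,s)=\|u\|^2+s(\langle e,u\rangle-1)$. Every vertex has gap $1$, while the feasible point $(e/N,0)$ has gap $1/p$. So for general matrices the factor $28(p+1)$ cannot be replaced by one smaller than $p$, however many linearizations are allowed.

## 3. Monotone linear complementarity problems

From now on $M$ is positive semidefinite and $S\ne\emptyset$. Then $\bar S\neq\emptyset$ [5, Theorem 3.1.2], and $p$ is the rank of $H$. For the optimality conditions of a convex quadratic program, $p$ is the rank of the Hessian of the objective. We first restate some standard facts in terms of $B$.

**Lemma 10.** *The vector $\nabla f(\bar x)$ and the affine function $\ell:=B(\bar x,\cdot)$ are the same for all $\bar x\in\bar S$. We have $0\le\ell\le f$ on $S$. The solution set of $\mathrm{LP}(\bar x)$ is*

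$$F:=\{y\in S\mid\ell(y)=0\}\supseteq\bar S .$$

**Proof.** For $\bar x\in\bar S$ and $y\in S$, identity (5) gives

$$0\le\langle y-\bar x,H(y-\bar x)\rangle=2f(y)-2B(\bar x,y).$$

Together with (4), this shows that $0\le B(\bar x,y)\le f(y)$. If $y\in\bar S$, then $B(\bar x,y)=0$ and $Hy=H\bar x$. The affine functions $B(y,\cdot)$ and $B(\bar x,\cdot)$ then have the same gradient, and both vanish at $\bar x$, so they coincide. The last assertion follows from $\ell\ge0$ on $S$ and $\ell=0$ on $\bar S$. □

The MPS property is the equality $F=\bar S$. Like MPS itself, the following theorem concerns all minimizers, so answers need not be vertices. For $\bar x\in\bar S$ define the cone

$$T(\bar x):=\{h\mid h_i\ge0\text{ if }\bar x_i=0,\ \ (Mh)_i\ge0\text{ if }(M\bar x+q)_i=0,\ \ \langle\nabla f(\bar x),h\rangle\le0\}.$$

**Theorem 11.** *Let $M$ be positive semidefinite, let $\bar x\in\bar S$, and let $m\ge1$. The following are equivalent, where each guarantee must hold whichever answers are returned.*

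(i) *Averaging started at $\bar x$ obtains a solution within $m$ steps.*

(ii) *There is a $\delta>0$ such that averaging obtains a solution within $m$ steps from every $x\in S$ with $\operatorname{dist}(x,\bar S)\le\delta$.*

(iii) *Some linearization method started at $\bar x$ obtains a solution among its first $m$ answers.*

(iv) *The set $F\setminus\bar S$ does not contain $m$ mutually complementary points.*

(v) *The set $T(\bar x)\setminus\ker H$ does not contain vectors $h^1,\dots,h^m$ with $\langle h^j,Hh^k\rangle=0$ for all $j\ne k$.*

**Proof.** The implications (ii)⇒(i)⇒(iii) are immediate.

(iv)⇔(v) The cone $T(\bar x)$ consists of the vectors $h$ such that $\bar x+th\in F$ for some $t>0$. For $y,z\in F$, identity (5) gives $B(y,z)=\langle y-\bar x,H(z-\bar x)\rangle$. In particular, a point $y\in F$ is a solution exactly when $y-\bar x\in\ker H$. The equivalence follows.

(iii)⇒(iv) Suppose that $z^1,\dots,z^m\in F\setminus\bar S$ are mutually complementary. Every $u\in\operatorname{conv}\{\bar x,z^1,\dots,z^{k-1}\}$ has $B(u,z^k)=0$, so $z^k$ solves $\mathrm{LP}(u)$ by (4). Hence any method may receive the answers $z^1,\dots,z^m$, and none of them is a solution.

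(iv)⇒(ii) Let $D$ be a finite set that represents the extreme directions of $S$. Each nonempty face of $S$ is the convex hull of some points of $V$ plus the cone generated by some elements of $D$. For $y\in S$, the function $B(y,\cdot)$ is nondecreasing along every recession direction of $S$, by (4).

Choose $\eta>0$ smaller than every positive number of the form

$$\ell(v),\qquad B(v,v'),\qquad\langle\nabla f(\bar x),g\rangle\qquad(v,v'\in V,\ g\in D).$$

Then choose $\delta>0$ such that $\operatorname{dist}(x,\bar S)\le\delta$ implies

$$|\ell(x)|<\frac{\eta}{2|V|},\qquad|B(x,v)-\ell(v)|<\frac\eta2,\qquad|\langle\nabla f(x)-\nabla f(\bar x),g\rangle|<\eta \tag{12}$$

for all $v\in V$ and $g\in D$. This is possible even if $\bar S$ is unbounded, because by Lemma 10 the expressions inside the absolute values are affine functions of $x$ that vanish on $\bar S$.

Start averaging at such a point $x\in S$. The $k$th linear program minimizes

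$$\Psi_k(y):=B(x,y)+\sum_{j<k}B(y^j,y)$$

over $S$. Denote its optimal face by $\Phi_k$.

We claim that, for every $k$,

$$\Psi_k=\ell(x)\ \text{ on }\bar S,\qquad\Phi_k\subseteq F. \tag{13}$$

If the claim holds for all smaller indices, then $y^1,\dots,y^{k-1}\in F$, which gives the first assertion for $k$. It follows that $\Psi_k\le\ell(x)$ on $\Phi_k$. A vertex $v$ of $\Phi_k$ thus has $B(x,v)\le\ell(x)$. By (12), $\ell(v)<\eta$, and hence $\ell(v)=0$. Along an extreme direction $g\in D$ of $\Phi_k$ the function $\Psi_k$ is constant, and so each of its terms is constant. In particular $\langle\nabla f(x),g\rangle=0$. By (12), $\langle\nabla f(\bar x),g\rangle<\eta$, and hence $\langle\nabla f(\bar x),g\rangle=0$. This proves (13).

Now suppose that none of $y^1,\dots,y^m$ is a solution. We construct $m$ mutually complementary points of $F\setminus\bar S$. Let $\kappa$ be the first index $k\le m$ for which $\Phi_k$ meets $\bar S$, and put $\kappa=m+1$ if there is none.

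Consider first the indices $k\ge\kappa$. The minimum of $\Psi_\kappa$ is $\ell(x)$ by (13), and so

$$\ell(x)\ge\Psi_k(y^k)=\Psi_\kappa(y^k)+\sum_{\kappa\le j<k}B(y^j,y^k)\ge\ell(x)+\sum_{\kappa\le j<k}B(y^j,y^k).$$

Hence $y^\kappa,\dots,y^m$ are mutually complementary.

Next let $j<\kappa$. Write $y^j$ as a convex combination of vertices of $\Phi_j$ plus a recession direction. Let $v^j$ be one of these vertices whose coefficient is at least $1/|V|$. Since $\Phi_j$ lies in $F$ and misses $\bar S$, we have $v^j\in F\setminus\bar S$. Moreover, $B(v^j,y)\le|V|\,B(y^j,y)$ for all $y\in S$. For $k>j$ and $y\in\Phi_k$ it follows that

$$0\le B(v^j,y)\le|V|\,\Psi_k(y)\le|V|\,\ell(x)<\eta .$$

So $B(v^j,\cdot)$ vanishes at the vertices of $\Phi_k$. Being bounded on $\Phi_k$, it is constant along the recession directions of $\Phi_k$. It therefore vanishes on all of $\Phi_k$.

Consequently $v^1,\dots,v^{\kappa-1},y^\kappa,\dots,y^m$ are mutually complementary points of $F\setminus\bar S$, which contradicts (iv). □

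For $m=1$, condition (v) reads $T(\bar x)\subseteq\ker H$, which is the cone inclusion in [7, Theorem 6(iii)]. We call the least $m$ for which (i)–(v) hold the *order* of the problem. By (iv) it does not depend on $\bar x$.

**Corollary 12.** *Let $M$ be positive semidefinite and $S\neq\emptyset$. Let $\omega$ be the largest number of mutually complementary points in $F\setminus\bar S$, and let $d$ be the least number of degenerate indices of a solution. Then the order equals $\omega+1$, and*

$$\min\{d,1\}\le\omega\le\min\{d,p\}.$$

*Computing the order is NP-hard, even when $M$ is a symmetric positive definite integer matrix and $q=0$.*

**Proof.** The formula is Theorem 11, and the upper bound is Lemma 3. The lower bound is the implication of [7, Theorem 13] that $F=\bar S$ forces the existence of a nondegenerate solution.

Let $A$ be the adjacency matrix of a simple graph on $n$ nodes. Take $q=0$ and $M=nI+A$, which is positive definite by diagonal dominance. Then $F=S=\mathbb R^n_+$, $\bar S=\{0\}$ and $B(y,z)=2\langle y,Mz\rangle$. Two points of $S$ are complementary exactly when their supports are disjoint and are joined by no edge. Hence $\omega$ is the independence number of the graph, which is NP-hard to compute [13]. □

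Monotonicity also lets us reach the level set (11) from an arbitrary feasible point. For this purpose we scale each answer so that all answers contribute equally to the gap. The proof uses a classical estimate of rank by traces (see, for example, [1]).

**Theorem 13.** *Let $M$ be positive semidefinite, let $x\in S\setminus\bar S$, and put $m:=132(p+1)$. Use the points* (6) *with the weights*

$$\lambda_j:=\left(\frac{f(x)}{m\,f(y^j)}\right)^{1/2},$$

*and stop if an answer is a solution. If this does not happen within $m$ steps, then the point $x^m$ given by* (6) *with all $m$ answers satisfies*

$$f(x^m)\le\tfrac12f(x),\qquad\text{and}\qquad\min_{k\le m}f(y^k)<9(p+1)f(x).$$

**Proof.** Put $\varphi:=f(x)$ and

$$\mu_k:=1+\sum_{j\le k}\lambda_j,\qquad x^k:=\frac1{\mu_k}\Big(x+\sum_{j\le k}\lambda_jy^j\Big),\qquad a_k:=\mu_kf(x^k).$$

Since $y^k$ solves $\mathrm{LP}(x^{k-1})$, comparison with a solution of (1) and Lemma 10 give

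$$\mu_{k-1}B(x^{k-1},y^k)\le\mu_{k-1}\ell(x^{k-1})\le a_{k-1}. \tag{14}$$

Expanding $f(x^k)=\frac12B(x^k,x^k)$, we obtain

$$\mu_ka_k=\mu_{k-1}a_{k-1}+\lambda_k\mu_{k-1}B(x^{k-1},y^k)+\lambda_k^2f(y^k)\le\mu_ka_{k-1}+\varphi/m .$$

Since $a_0=\varphi$ and $\mu_k\ge1$, it follows that $a_k\le2\varphi$ for all $k\le m$.

Let $J:=\{k\le m\mid\lambda_k\le4/m\}$. Let $G$ be the matrix with entries $G_{jk}:=\lambda_j\lambda_kB(y^j,y^k)$ for $j,k\in J$. It is symmetric and nonnegative, and its diagonal entries all equal $g:=2\varphi/m$. By (4) and (14),

$$\sum_{j\in J,\ j<k}G_{jk}\le\lambda_ka_{k-1}\le4g\qquad(k\in J).$$

Hence $\operatorname{tr}G^2\le|J|(g^2+2\cdot16g^2)=33|J|g^2$.

By (3), $G$ is the Gram matrix of the vectors $\lambda_k(y^k,1)$, $k\in J$, with respect to

$$\begin{bmatrix}H&q\\q^{\mathrm T}&0\end{bmatrix}.$$

By interlacing, this matrix has at most $p+1$ positive eigenvalues, and therefore so does $G$. The Cauchy–Schwarz inequality, applied to the positive eigenvalues of $G$, gives

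$$|J|^2g^2=(\operatorname{tr}G)^2\le(p+1)\operatorname{tr}G^2\le33(p+1)|J|g^2 .$$

Thus $|J|\le m/4$, and at least $3m/4$ of the weights exceed $4/m$. It follows that $\mu_m>4$, and so $f(x^m)=a_m/\mu_m\le\varphi/2$. For $k\notin J$ we have $f(y^k)=\varphi/(m\lambda_k^2)<m\varphi/16<9(p+1)\varphi$. □

By Example 8, $p$ linearizations cannot guarantee a reduction by any fixed factor, so the count in Theorem 13 has the best possible order.

The second conclusion of the theorem lets the method skip any range of gap values that contains no vertex. The next lemma shows that for integer $M$ only a few ranges do contain vertices. It is a variant of a lemma of Goemans on geometrically decreasing subset sums (see Radzik [16]).

**Lemma 14.** *Let $M$ be an integer matrix, and let $\Delta\ge1$ be an integer that bounds the absolute values of its minors. For every $q\in\mathbb R^n$, the positive values of $f$ on $V$ are covered by fewer than $5n^2$ intervals of the form $[t,\,2n\Delta^4t]$ with $t>0$.*

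**Proof.** A vertex $v$ corresponds to a basic solution of $w-Mv=q$. By Cramer's rule, each component of $v$ and of $w$ has the form $\langle a,q\rangle/\theta$. Here $a$ is an integer vector with entries of absolute value at most $\Delta$, and $\theta\in[1,\Delta]$ depends only on the basis. Hence $f(v)=c(v)/\theta^2$, where $c(v)$ is an integer combination of the $n^2$ products $q_iq_j$ with coefficients of absolute value at most $n\Delta^2$.

Put $W:=2n\Delta^2$ and $h:=5n^2$. Suppose that there are positive values $c_1,\dots,c_h$ of $c$ with $c_{i+1}\ge Wc_i$. Then the $W^h$ sums $\sum_ib_ic_i$ with $b_i\in\{0,\dots,W-1\}$ are distinct. Each is an integer combination of the products $q_iq_j$ with coefficients of absolute value at most $h(W-1)W/2$. There are at most $(hW^2)^{n^2}$ such combinations. Hence $W^3\le5n^2$, which is false because $W\ge2n$.

Now cover the positive values of $c$ greedily from below by intervals $[t,Wt]$. By what we have just shown, fewer than $h$ intervals are used. Division by $\theta^2\in[1,\Delta^2]$ widens each of them by a factor of at most $\Delta^2$. □

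Call one application of Theorem 13 a *round*. After a round that does not find a solution, start the next one from a point of least gap among $x^m,y^1,\dots,y^m$. The whole process is again a linearization method.

**Corollary 15.** *Let $M$ be a positive semidefinite integer matrix, with $\Delta$ as in Lemma* 14. *For every $q\in\mathbb R^n$ and every starting point $x\in S\setminus\bar S$, repeated rounds with vertex answers obtain an exact solution of* (1) *after at most*

$$132(p+1)\Big[1+5n^2\log_2\big(72\,n(p+1)\Delta^4\big)\Big]$$

*linearizations.*

**Proof.** To each unsuccessful round assign the least gap $\nu$ of its answers, which is a positive value of $f$ on $V$. By Theorem 13, the round starts with a gap greater than $\nu/(9(p+1))$. It ends with a gap that is at most $\nu$ and at most half of its initial gap.

Suppose that $k\ge2$ rounds are assigned values in one interval $[t,2n\Delta^4t]$. After the first of them the gap is at most $2n\Delta^4t$. The last of them therefore starts with a gap of at most $2^{2-k}\cdot2n\Delta^4t$, and this must exceed $t/(9(p+1))$. Hence

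$$k<\log_2\big(72\,n(p+1)\Delta^4\big),$$

an inequality that also holds for $k\le1$. Lemma 14 now bounds the number of unsuccessful rounds, and the round that follows them finds a solution. □

By Hadamard's inequality, $\Delta$ can be chosen so that $\log\Delta$ is polynomial in the encoding length of $M$. The bound of Corollary 15 is then polynomial in that length, and it is the same for degenerate and nondegenerate problems.
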